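\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\def\ba{\boldsymbol a}\def\bb{\boldsymbol b}\def\bd{\boldsymbol d}
\def\be{\boldsymbol e}\def\bg{\boldsymbol g}\def\bh{\boldsymbol h}
\def\bp{\boldsymbol p}\def\bq{\boldsymbol q}\def\br{\boldsymbol r}
\def\bs{\boldsymbol s}\def\bv{\boldsymbol v}\def\bw{\boldsymbol w}
\def\bx{\boldsymbol x}\def\bz{\boldsymbol z}\def\bzero{\boldsymbol 0}
\def\bA{\boldsymbol A}\def\bB{\boldsymbol B}\def\bH{\boldsymbol H}
\def\bI{\boldsymbol I}\def\bK{\boldsymbol K}\def\bM{\boldsymbol M}
\def\bX{\boldsymbol X}\def\bY{\boldsymbol Y}\def\bPi{\boldsymbol\Pi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Optimal Acceleration and Implicit Regularization in\\ Gaussian Phase Retrieval Below $n\log n$ Samples}
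\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze Polyak's and Nesterov's momentum methods on the unregularized least squares objective of real Gaussian phase retrieval. Maunu and Molina-Fructuoso gave a bound of $O(\sqrt{\log n}\,\log(1/\epsilon))$ iterations from $m\gtrsim n\log n$ measurements. We prove that $m\gtrsim n(\log n)^{1/3}$ measurements suffice when the spectral initializer is the null vector, and that $m\gtrsim n$ suffice from a sufficiently accurate independent start. The iterates stay incoherent, and $O(\sqrt{1+n\log n/m}\,\log(1/\epsilon))$ iterations reach error $\epsilon$. At $m\asymp n\log n$ this count is free of the dimension. For $n\ll m\le n\log n$, we also show that no schedule of step sizes and momenta has a better local rate than Polyak's method, even in the leading constant of the exponent.
\end{abstract}

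\section{Introduction}

Gradient methods often solve nonconvex problems built from random data much faster than worst-case theory predicts. Phase retrieval is a standard model in which to ask why. The task is to recover $\bx_*\in\R^n$, up to sign, from
\begin{equation}\label{eq:obs}
 y_i=(\ba_i^T\bx_*)^2,\qquad i=1,\dots,m,
\end{equation}
where the $\ba_i$ are known Gaussian vectors. The least squares objective is a quartic polynomial, and it has very large curvature at points that correlate strongly with one sensing vector.

Ma, Wang, Chi and Chen \cite{MWCC} showed that gradient descent avoids such points without being told to. This \emph{implicit regularization} permits a step size of order $1/\log n$ once $m\gtrsim n\log n$, and it gives error $\epsilon$ after $O(\log n\log(1/\epsilon))$ iterations. Maunu and Molina-Fructuoso \cite{MM} studied the same question with momentum. Their main theorem keeps the requirement $m\gtrsim n\log n$ and lowers the iteration bound to $O(\sqrt{\log n}\log(1/\epsilon))$.

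Both bounds treat the condition number as $\log n$. As we will see, the condition number of the Hessian at $\bx_*$ is in fact of order $1+n\log n/m$. Momentum therefore has the most to offer when $m=o(n\log n)$, which neither result covers. In that range a single measurement can contribute more curvature than all the others do in its direction, so removing it is no longer a small perturbation. This paper proves implicit regularization in that range and determines how much acceleration is available.

\subsection{Outline of Contributions}

\begin{enumerate}
\item \emph{Fewer samples.} Started from the null vector, which is a spectral initializer, both momentum methods remain incoherent and converge linearly to the signal when $m\gtrsim n(\log n)^{1/3}$. From an independent start at distance $O((1+n\log n/m)^{-1/2})$, the same holds for all $m\gtrsim n$. The gradients are never truncated or reweighted.
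\item \emph{A faster rate.} The number of iterations is $O(\sqrt{1+n\log n/m}\,\log(1/\epsilon))$. With the sample size and initializer of \cite{MM}, this is $O(\log(1/\epsilon))$. For $m=o(n\log n)$, Polyak's method needs $\sqrt{n\log n/(2m)}\,\log(1/\epsilon)$ iterations, up to a factor arbitrarily close to one.
\item \emph{A matching lower bound.} For $n\ll m\le n\log n$, this rate is the best local rate of any scheme that combines past gradients with coefficients independent of the starting point. For $m=o(n\log n)$, the local rate of constant-step gradient descent corresponds to at least $(1-o(1))(n\log n/m)\log(1/\epsilon)$ iterations.
\end{enumerate}

The table compares guarantees for the unregularized objective. Constants are omitted, and each iteration count is evaluated at the sample size shown.

\begin{center}
\begin{tabular}{lllll}
\hline
Result & Method & Start & Samples & Iterations\\
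\hline
\cite{MWCC} & gradient & classical spectral & $n\log n$ & $\log n\,\log(1/\epsilon)$\\
\cite{CCFM} & gradient & random & $n\log^{13}n$ & $\log n+\log(1/\epsilon)$\\
\cite{MM} & momentum & classical spectral & $n\log n$ & $\sqrt{\log n}\,\log(1/\epsilon)$\\
Theorem \ref{thm:main}(a) & momentum & null vector & $n(\log n)^{1/3}$ & $(\log n)^{1/3}\log(1/\epsilon)$\\
Theorem \ref{thm:main}(b) & momentum & classical spectral & $n\log n$ & $\log(1/\epsilon)$\\
Theorem \ref{thm:main}(c) & momentum & independent, warm & $n$ & $\sqrt{\log n}\,\log(1/\epsilon)$\\
\hline
\end{tabular}
\end{center}

\subsection{Review of Related Work}

Cand\`es, Li and Soltanolkotabi \cite{CLS} proved that gradient descent with step size of order $1/n$ converges from a spectral start when $m\gtrsim n\log n$. The leave-one-out analysis behind larger steps comes from \cite{MWCC}, where it is also remarked that a constant step is possible when $m\asymp n\log^2n$. Random initialization is treated in \cite{CCFM}. Momentum for phase retrieval was studied in \cite{XCHZ,WA} and then in \cite{MM}, which is the work closest to ours.

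Less is known about this objective with fewer samples. The landscape results of \cite{SQW,CHLW} use $n\log^3n$ and $n\log n$ measurements, respectively. Liu, Wang and Wu \cite{LWW} show that for $m=o(n\log n)$ both convexity and one-point convexity fail within distance $O(\sqrt{\log n/n})$ of the signal. Their positive result gives convergence to error $o(1)$. Chen and Shen \cite{CS} describe spectrally initialized gradient descent for $m\asymp n$ and apply their theory to a regularized loss. Methods that modify the loss or truncate the gradient achieve $m\asymp n$ with $O(\log(1/\epsilon))$ iterations \cite{CC,WGE}. We do not improve on those algorithms. As in \cite{MWCC,MM}, our subject is the plain iteration, for which we know of no earlier exact recovery guarantee from a spectral start with $m=o(n\log n)$.

The null vector is due to Chen, Fannjiang and Liu \cite{CFL1,CFL2}, and a related initializer appears in \cite{WGE}. Our bound on its Euclidean error is the argument of \cite{CFL2} carried out for real data. General spectral initializers are analyzed in \cite{MoMo,LAL}.

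Smoothness and convexity would not be enough for our purposes. Polyak's method can cycle on smooth strongly convex functions \cite{LRP} and does not accelerate on that class \cite{GTD}. Nearby trajectories of Nesterov's method can separate exponentially on smooth convex functions \cite{AK}. We instead use the classical quadratic invariant of a two-term recurrence; see \cite{Orv} for Lyapunov functions of this kind on quadratics. Our correction of the leave-one-out sequence by an inverse Hessian is a dynamic version of a device from robust regression \cite{EK}. The lower bound combines the polynomial method \cite{Nem} with Yomdin's way of applying the Remez inequality to finite sets \cite{Yom}.

\subsection{Notation}

Vectors and matrices are bold. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\bh\|_{\bK}=(\bh^T\bK\bh)^{1/2}$. We write $\alpha=m/n$ and $\dist(\bx,\bx_*)=\min_\pm\|\bx\pm\bx_*\|$. The letter $C_0$ denotes an absolute constant. The positive constants $C$ and $c$ may depend on the slack parameter $\theta$ of the theorems, and on nothing else. All three may change from line to line.

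\section{Background}

This section fixes the model, the initializers and the two algorithms.

\subsection{Phase Retrieval}

\begin{assump}\label{as:model}
The signal $\bx_*$ is a fixed unit vector, the vectors $\ba_1,\dots,\ba_m$ are independent $N(\bzero,\bI_n)$, and $m\le n^{10}$.
\end{assump}

The upper bound on $m$ only serves to make $\log m$ comparable to $\log n$. Other signal lengths are handled by dividing the step size by $\|\bx_*\|^2$. We minimize
\[
 f(\bx)=\frac1{4m}\sum_{i=1}^m\big((\ba_i^T\bx)^2-y_i\big)^2 .
\]
Put $s_i=\ba_i^T\bx_*$. With $u_i=\ba_i^T\bh$, the gradient is
\begin{equation}\label{eq:grad}
 \nabla f(\bx_*+\bh)=\bH\bh+\frac1m\sum_{i=1}^m(3s_iu_i^2+u_i^3)\ba_i,
 \qquad
 \bH=\nabla^2f(\bx_*)=\frac2m\sum_{i=1}^ms_i^2\ba_i\ba_i^T .
\end{equation}
For large $\alpha$, the extreme eigenvalues of $\bH$ turn out to be approximately $2$ and
\[
 L_*=2+4\max\Big\{1,\frac{n\log n}{m}\Big\}.
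\]

We consider two spectral initializers. The \emph{classical} one, used in \cite{MWCC,MM}, is $\bx^0=\sqrt{\lambda/3}\,\bv$, where $\lambda$ and $\bv$ are the top eigenvalue and a top unit eigenvector of $\bY=\frac1m\sum_iy_i\ba_i\ba_i^T$. For the \emph{null vector}, let $S$ index the $4n$ smallest $y_i$ and set
\begin{equation}\label{eq:null}
 \bx^0=\Big(\frac1m\sum_{i=1}^my_i\Big)^{1/2}\bv,\qquad
 \bv\in\operatorname*{arg\,min}_{\|\bw\|=1}\sum_{i\in S}(\ba_i^T\bw)^2 .
\end{equation}
For real data the selected $|s_i|$ are $O(1/\alpha)$. The direction $\bv$ therefore has error $O(1/\alpha)$, which is better than the usual $O(1/\sqrt\alpha)$.

\subsection{Accelerated Methods in Phase Retrieval}

Starting from $\bx^{-1}=\bx^0$, the methods of Polyak \cite{Pol} and Nesterov \cite{Nes} are
\begin{align}
 \bx^{t+1}&=\bx^t+\beta(\bx^t-\bx^{t-1})-\eta\nabla f(\bx^t),\tag{\sf P}\label{eq:P}\\
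 \bx^{t+1}&=\bx^t+\beta(\bx^t-\bx^{t-1})-\eta\nabla f\big(\bx^t+\beta(\bx^t-\bx^{t-1})\big).\tag{\sf N}\label{eq:N}
\end{align}
Given $0<\mu<L$, let $\varrho=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$. We use the textbook tunings
\begin{equation}\label{eq:tune}
 \eta=\frac4{(\sqrt L+\sqrt\mu)^2},\ \ \beta=\varrho^2\quad\text{for \eqref{eq:P}},
 \qquad\qquad
 \eta=\frac1L,\ \ \beta=\varrho\quad\text{for \eqref{eq:N}}.
\end{equation}
On a quadratic with spectrum in $[\mu,L]$, each method has asymptotic rate at most $\sqrt\beta$. The benchmark for our problem is Polyak's rate on the interval $[2,L_*]$,
\[
 \rho_*=\frac{\sqrt{L_*}-\sqrt2}{\sqrt{L_*}+\sqrt2}.
\]
It equals $2-\sqrt3$ when $m\ge n\log n$. When $m=o(n\log n)$, we have $\log(1/\rho_*)\sim\sqrt{2m/(n\log n)}$.

\section{Convergence for Accelerated Gradient Methods}

Section \ref{sec:region} describes the region that the iterates do not leave. Section \ref{sec:thms} states the theorems and outlines the main argument, and Section \ref{sec:disc} compares them with earlier work.

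\subsection{Implicit Regularization}\label{sec:region}

Following \cite{MWCC}, we ask for locality and incoherence, but we tie the incoherence level to the sample size. For a small constant $\gamma$, the conditions on $\bh=\bx-\bx_*$ are
\begin{equation}\label{eq:region}
 \|\bh\|\le\gamma,\qquad \max_i|\ba_i^T\bh|\le\gamma\sqrt{m/n}.
\end{equation}
The useful property of this region is that the nonlinear term in \eqref{eq:grad} is $O(\gamma)$-Lipschitz from $\|\cdot\|_{\bH}$ to $\|\cdot\|$, however large $\|\bH\|$ is. The energy of a momentum method controls $\|\bh\|_{\bH}$, so the damping can absorb such a perturbation at almost no cost in the rate.

An error of length $\delta$ that is independent of the data has $\max_i|\ba_i^T\bh|\asymp\delta\sqrt{\log n}$. It satisfies \eqref{eq:region} when $\delta\sqrt{L_*}$ is small. For the null vector $\delta\approx1/\alpha$, and this condition becomes $\alpha^3\gtrsim\log n$. The work lies in showing that the errors of the iterates, which do depend on the data, obey the same bound.

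\subsection{Convergence of (\ref{eq:P}) and (\ref{eq:N})}\label{sec:thms}

\begin{thm}[Convergence and incoherence]\label{thm:main}
For every $\theta\in(0,1/10]$ there are $C,c>0$ with the following property. Let Assumption \ref{as:model} hold, and tune \eqref{eq:P} or \eqref{eq:N} by \eqref{eq:tune}, with fixed numbers
\[
 \theta\le\mu\le2-\theta,\qquad L\ge(1+\theta)L_* .
\]
Put $\rho=\beta^{(1-\theta)/2}$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $m\ge Cn(\log n)^{1/3}$, the start $\bx^0$ is the null vector \eqref{eq:null}, and $\delta=n/m+\sqrt{(\log n)/m}$.
\item[(b)] $m\ge Cn\log n$, the start $\bx^0$ is the classical spectral initializer, and $\delta=\sqrt{(n\log n)/m}$.
\item[(c)] $m\ge Cn$, the start $\bx^0$ is a fixed vector, and $\delta=\dist(\bx^0,\bx_*)\le c/\sqrt{L_*}$.
\end{enumerate}
Then with probability at least $1-Cn^{-c}$ there is a sign $\sigma\in\{\pm1\}$ such that, for all $t\ge0$,
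\begin{equation}\label{eq:main}
 \|\bx^t-\sigma\bx_*\|\le C\delta\rho^t,\qquad
 \max_i|\ba_i^T(\bx^t-\sigma\bx_*)|\le C\delta\sqrt{\log n}\,\rho^t .
\end{equation}
If $L\ge CL_*$, the probability is at least $1-Cn^{-10}$.
\end{thm}

Take $\mu=2-\theta$ and $L=(1+\theta)L_*$. Then $\rho\le\rho_*^{1-C_0\theta}$ for \eqref{eq:P}, and the exponent for \eqref{eq:N} is half as large. This gives the iteration counts in the introduction. As in \cite{MWCC,MM}, they do not include the cost of computing $\bx^0$.

To state the lower bound, define a \emph{$t$-step scheme} to be a map $\bx^0\mapsto\bw^t$ of the form
\[
 \bw^k=\bx^0-\sum_{j<k}\eta_{k,j}\nabla f(\bw^j),\qquad k=0,\dots,t .
\]
The real coefficients $\eta_{k,j}$ may depend on the data and on $\bx_*$, but not on $\bx^0$. This covers $t$ iterations of gradient descent, \eqref{eq:P} or \eqref{eq:N}, under any schedule of step sizes and momenta.

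\begin{thm}[Optimality of the rate]\label{thm:lower}
For every $\theta\in(0,1/10]$ there are $C,c>0$ with the following property. Let Assumption \ref{as:model} hold with $Cn\le m\le n\log n$. With probability at least $1-C/n$, every $t$-step scheme with $t\le n^c$ satisfies
\[
 \limsup_{\bx^0\to\bx_*}\frac{\dist(\bw^t,\bx_*)}{\|\bx^0-\bx_*\|}\ \ge\ \rho_*^{(1+\theta)t}.
\]
On the same event, for gradient descent with any constant step size and any $t$, the left side is at least $\big(\frac{L_*-2}{L_*+2}\big)^{(1+\theta)t}$.
\end{thm}

Both theorems are proved in the appendix. The proof of Theorem \ref{thm:main} handles the two methods together, with $\nu=0$ for \eqref{eq:P} and $\nu=1$ for \eqref{eq:N}. It uses an auxiliary iteration in which the nonlinearity is clipped. Let $\tau=\gamma\sqrt\alpha$, let $\chi$ be the projection of $\R$ onto $[-\tau,\tau]$, and put
\[
 \psi_i(u)=3s_i\chi(u)^2+\chi(u)^3,\qquad \br(\bh)=\frac1m\sum_{i=1}^m\psi_i(\ba_i^T\bh)\ba_i .
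\]
Starting from $\bh^{-1}=\bh^0=\bx^0-\bx_*$, define
\begin{equation}\label{eq:clip}
 \bz^t=\bh^t+\nu\beta(\bh^t-\bh^{t-1}),\qquad
 \bh^{t+1}=\bh^t+\beta(\bh^t-\bh^{t-1})-\eta\big(\bH\bz^t+\br(\bz^t)\big).
\end{equation}
Let $\bH^{(\ell)}$ and $\br^{(\ell)}$ be $\bH$ and $\br$ with the $\ell$th summand deleted. The sequences $\bh^{t,(\ell)}$ and $\bz^{t,(\ell)}$ are defined by \eqref{eq:clip} with $\bH^{(\ell)}$ and $\br^{(\ell)}$, from a start $\bx^{0,(\ell)}$ specified in Lemma \ref{lem:init}. The argument has four steps.
\begin{enumerate}
\item All $m+1$ clipped sequences converge at the accelerated rate. Because of the clipping, this needs no incoherence.
\item By independence, the scalar sequence $\ba_\ell^T\bz^{t,(\ell)}$ has total variation $O(\delta\sqrt{\log n})$.
\item Restoring measurement $\ell$ adds a force that may be large. We regard it as a motion of the equilibrium point, and we pay only for the total variation of that motion.
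\item It follows that $|\ba_\ell^T\bz^t|\le\tau$ for all $\ell$ and $t$. The clipping is never active, so \eqref{eq:clip} is the true iteration.
\end{enumerate}
The third step gives the following estimate.

\begin{lem}[Leave-one-out proximity in the Hessian norm]\label{lem:loo}
In the setting of Theorem \ref{thm:main}, with $\bx_*^T\bx^0\ge0$ and a suitable $\gamma=\gamma(\theta)$, the following holds with the probability stated there. For all $\ell$ and $t$,
\[
 \|\bh^t-\bh^{t,(\ell)}\|_{\bH}+\|\bz^t-\bz^{t,(\ell)}\|_{\bH}
 \le C\delta\rho^t\sqrt{\frac{\log n}{\ba_\ell^T\bH^{-1}\ba_\ell}} .
\]
\end{lem}

Unlike the bounds in \cite{MWCC,MM}, this one depends on $\ell$. A measurement with large $y_\ell$ is allowed to move the trajectory further. It also makes $\bH$ stiff in the direction $\ba_\ell$, and the two effects cancel in the inner product with $\ba_\ell$.

\subsection{Discussion}\label{sec:disc}

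Part (b) contains the conclusion of \cite[Theorem 2]{MM} for the step size $\eta=1/(c_1\log n)$, with $c_1$ a constant, and the momentum $\beta=(1-\sqrt{\eta/2})/(1+\sqrt{\eta/2})$ used there. For either method these parameters have the form \eqref{eq:tune} with $\mu=1/2+o(1)$ and $L\asymp\log n$, and then $\rho\le1-\sqrt\eta/2$ for large $n$. We do not use the estimates of \cite{MM}. Their contraction step bounds the norm of the $2n\times2n$ iteration matrix through its eigenvalues, but that matrix has an identity block and hence norm at least one. Lemma \ref{lem:track} supplies a norm in which the contraction holds.

The radius in (c) is natural. By \cite[Theorem 2.1]{LWW}, when $n\le m=o(n\log n)$ the Hessian has a negative eigenvalue, with high probability, at a fixed point displaced orthogonally from $\bx_*$ by a large multiple of $1/\sqrt{L_*}$. By conditioning, (c) applies to any start that is independent of the data. For example, $O(\log\log n)$ iterations of the method of \cite{CC} on a separate batch of $O(n)$ measurements provide one.

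The results have some limits. We do not prove that $n(\log n)^{1/3}$ measurements are necessary for a spectral start. Theorem \ref{thm:lower} concerns the worst starting direction near $\bx_*$, not the trajectory from one particular initializer, and it does not cover line searches. Its restriction to $m\le n\log n$ matters, because for much larger $m$ the top eigenvalue of $\bH$ is isolated and a varying schedule can exploit this.

\section{Conclusions}

Momentum methods remain implicitly regularized well below $n\log n$ measurements. In that range the condition number grows with the dimension, and Polyak's method attains the best possible local rate from its first iteration, up to a constant prefactor and an arbitrarily small loss in the exponent. It would be interesting to decide whether the exponent $1/3$ is optimal among spectral initializers, and to extend the analysis to complex signals and to higher rank.

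\appendix
\section{Proof of Main Theorems}

We may assume that $n$ is large in terms of $\theta$, since otherwise the probability bounds are vacuous. Let $\bPi=\bI-\bx_*\bx_*^T$ and $\bb_i=\bPi\ba_i$, so that $\ba_i=s_i\bx_*+\bb_i$. The $\bb_i$ are standard Gaussian vectors in $\bx_*^\perp$, independent of $\bs=(s_1,\dots,s_m)$. Let $\cF_\ell$ be the $\sigma$-field generated by $\bs$ and $(\bb_i)_{i\ne\ell}$. For an index set $J$, the matrices $\bA_J$ and $\bB_J$ have rows $\ba_i^T$ and $\bb_i^T$ for $i\in J$, and $\bA=\bA_{\{1,\dots,m\}}$.

We use two standard facts \cite{DS,Ver}, valid for all $u\ge0$.
\begin{enumerate}
\item[(G1)] The norm of a $k\times d$ standard Gaussian matrix is at most $\sqrt k+\sqrt d+u$, except with probability $e^{-u^2/2}$. If $k\ge d$, its least singular value is at least $\sqrt k-\sqrt d-u$, except with probability $e^{-u^2/2}$.
\item[(G2)] For independent standard normal $g_i$ and fixed real $w_i$, we have $|\sum_iw_i(g_i^2-1)|\le C_0(\|\bw\|\sqrt u+\|\bw\|_\infty u)$, except with probability $2e^{-u}$.
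\end{enumerate}
By Rosenthal's inequality, an average of $m$ independent centered variables with bounded $20$th moments has $20$th moment $O(m^{-10})$. It is therefore at most $\alpha^{-1/2}$ in absolute value, except with probability $O(n^{-10})$. Together with (G2) and the Gaussian tail bound, this shows that with probability $1-O(n^{-10})$,
\begin{equation}\label{eq:basic}
 \max_i\|\ba_i\|^2\le2n,\qquad \max_is_i^2\le50\log n,\qquad \frac1m\sum_i(s_i^2+s_i^4+s_i^6)\le C_0 .
\end{equation}
Every event below is tacitly intersected with \eqref{eq:basic}. When we condition on $\bs$, we assume that it satisfies the last two bounds.

\subsection{Proof of Theorem \ref{thm:main}}

Put $\rho_1=\beta^{(1-\theta/2)/2}$. Since $L\ge3\mu$, we have $\sqrt\beta\ge\varrho\ge2-\sqrt3$. Also $1\le\eta L\le4$, and
$\log(1/\beta)\ge2\artanh\sqrt{\mu/L}\ge\sqrt{\theta\eta}$. Hence
\begin{equation}\label{eq:gaps}
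 \tfrac14\le\sqrt\beta<\rho_1<\rho<1,\qquad
 \min\{\rho_1-\sqrt\beta,\ \rho-\rho_1,\ 1-\rho\}\ge c\sqrt\eta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main} and Lemma \ref{lem:loo}]
We use Lemmas \ref{lem:spec}--\ref{lem:init}, which are proved afterwards. Since $\nabla f$ is odd, negating $\bx^0$ negates every iterate. We may thus assume $\bx_*^T\bx^0\ge0$ and take $\sigma=1$.

Work on the events of Lemmas \ref{lem:spec}, \ref{lem:lip} and \ref{lem:init}. By Lemma \ref{lem:spec}, every eigenvalue $\lambda$ of $\bH$ or of any $\bH^{(\ell)}$ satisfies
\begin{equation}\label{eq:spec}
 \lambda\ge1,\qquad 1-\mu/\lambda\ge\theta/4,\qquad 1-\lambda/L\ge\theta/4 .
\end{equation}
The only event with failure probability larger than $Cn^{-10}$ is \eqref{eq:top}. It is not needed if $L\ge CL_*$, because \eqref{eq:conc} already gives $\|\bH\|\le C_0L_*$.

Fix $\gamma=\gamma(\theta)\le1$ so that the constant $C_0\gamma$ of Lemma \ref{lem:lip} is at most the number $\gamma_0$ of Lemma \ref{lem:track}. In each of the three cases, the constants in the hypothesis can be chosen to make $\delta\sqrt{L_*}$ smaller than any prescribed function of $\theta$. This is clear in (b) and (c). In (a) it follows from
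\[
 \delta^2L_*\le2\Big(\frac1{\alpha^2}+\frac{\log n}m\Big)\Big(6+\frac{4\log n}\alpha\Big).
\]

\emph{Step 1: the clipped sequences converge.}
Apply Lemma \ref{lem:track} to \eqref{eq:clip} with $\bK=\bH$, $\bp^t=\bzero$, $\bg^t=\br(\bz^t)$ and rate $\rho_1$. Suppose that $\|\bz^t\|\le\gamma$ for $t<T$. Since $\br(\bzero)=\bzero$, Lemma \ref{lem:lip} verifies the hypothesis on $\bg^t$ for $t<T$. Lemmas \ref{lem:track} and \ref{lem:init} then give $\|\bz^T\|\le\|\bz^T\|_{\bH}\le C\delta\le\gamma$. By induction on $T$, for all $t$,
\begin{equation}\label{eq:conv}
 \|\bz^t\|\le\gamma,\qquad
 \|\bh^t\|+\|\bz^t\|+\eta^{-1/2}\|\bh^t-\bh^{t-1}\|\le C\delta\rho_1^t .
\end{equation}
We have $\|\bh^{0,(\ell)}\|_{\bH^{(\ell)}}\le\|\bh^{0,(\ell)}\|_{\bH}\le C_0\delta$. The same argument with $\bK=\bH^{(\ell)}$ therefore gives \eqref{eq:conv} for every leave-one-out sequence.

\emph{Step 2: independence.}
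Write $D\bh^t=\bh^{t+1}-\bh^t$, and similarly for other sequences. Define
\[
 W_\ell=\sum_{t\ge0}\rho^{-t}\big(\|D\bh^{t,(\ell)}\|+\|D\bz^{t,(\ell)}\|\big),\qquad
 G_\ell=\sum_{t\ge0}\rho^{-t}\big(|\ba_\ell^TD\bh^{t,(\ell)}|+|\ba_\ell^TD\bz^{t,(\ell)}|\big).
\]
Let $G'_\ell$ be $G_\ell$ with $\bb_\ell$ in place of $\ba_\ell$, so that $G_\ell\le|s_\ell|W_\ell+G'_\ell$.

The $\ell$th sequence is defined on the whole probability space and is $\cF_\ell$-measurable. On $\{W_\ell<\infty\}$, Minkowski's inequality gives $\E[(G'_\ell)^k\mid\cF_\ell]^{1/k}\le\sqrt k\,W_\ell$. Take $k=\lceil20\log n\rceil$. Markov's inequality and a union bound show that $G'_\ell\le e\sqrt k\,W_\ell$ for all $\ell$, except with probability $n^{-10}$. We intersect this event with the earlier ones.

Now $\|D\bz^{t,(\ell)}\|\le2\|D\bh^{t,(\ell)}\|+\|D\bh^{t-1,(\ell)}\|$. By Step 1 and \eqref{eq:gaps}, it follows that $W_\ell\le C\delta\sqrt\eta\sum_t(\rho_1/\rho)^t\le C\delta$. The sequences tend to zero, so summing increments from time $t$ onward gives
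\begin{equation}\label{eq:G}
 G_\ell\le C\delta\sqrt{\log n},\qquad
 |\ba_\ell^T\bh^{t,(\ell)}|+|\ba_\ell^T\bz^{t,(\ell)}|\le\rho^tG_\ell .
\end{equation}

\emph{Step 3: restoring one measurement.}
Fix $\ell$, and set $\bd^t=\bh^t-\bh^{t,(\ell)}$, $\be^t=\bz^t-\bz^{t,(\ell)}$ and $\phi(u)=2s_\ell^2u+\psi_\ell(u)$. For every $\bz$,
\[
 \bH^{(\ell)}\bz+\br^{(\ell)}(\bz)=\bH\bz+\br(\bz)-\tfrac1m\phi(\ba_\ell^T\bz)\ba_\ell .
\]
Subtracting the two recursions shows that $\bd^t$ obeys \eqref{eq:forced} with $\bK=\bH$ and
\[
 \bp^t=\tfrac1m\phi(\ba_\ell^T\bz^{t,(\ell)})\bH^{-1}\ba_\ell,\qquad
 \bg^t=\br(\bz^t)-\br(\bz^{t,(\ell)}).
\]
By Step 1 and Lemma \ref{lem:lip}, we have $\bp^t\to\bzero$ and $\|\bg^t\|\le\gamma_0\|\be^t\|_{\bH}$ for all $t$.

Let $\omega=(\ba_\ell^T\bH^{-1}\ba_\ell)^{1/2}=\|\bH^{-1}\ba_\ell\|_{\bH}$. From $\bH\succeq\bI$ and $\bH\succeq\frac2ms_\ell^2\ba_\ell\ba_\ell^T$ we get
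\[
 \omega^2\le2n,\qquad s_\ell^2\omega^2\le m/2 .
\]
The function $\phi$ has Lipschitz constant at most $2s_\ell^2+6|s_\ell|\tau+3\tau^2\le5s_\ell^2+6\tau^2$, and $\tau^2\le m/n$. Hence
\[
 V:=\sum_{t\ge0}\rho^{-t}\|D\bp^t\|_{\bH}\le\frac{(5s_\ell^2+6\tau^2)\,\omega}{m}\,G_\ell\le\frac{15\,G_\ell}{\omega}.
\]
Lemma \ref{lem:init} gives $\|\bd^0\|_{\bH}\le C_0\delta\sqrt{\log n/n}\le C_0\delta\sqrt{\log n}/\omega$. Lemma \ref{lem:track} with rate $\rho$ now yields
\[
 \|\bd^t\|_{\bH}+\|\be^t\|_{\bH}\le C\delta\rho^t\sqrt{\log n}/\omega .
\]
This is Lemma \ref{lem:loo}.

\emph{Step 4: the clipping is inactive.}
By Cauchy--Schwarz, $|\ba_\ell^T\bd|\le\omega\|\bd\|_{\bH}$ for every $\bd$. Step 3 and \eqref{eq:G} give, for all $\ell$ and $t$,
\begin{equation}\label{eq:inc}
 |\ba_\ell^T\bh^t|+|\ba_\ell^T\bz^t|\le C\delta\sqrt{\log n}\,\rho^t .
\end{equation}
Since $\log n\le\alpha L_*$, the right side is at most $C\delta\sqrt{L_*}\sqrt\alpha\le\gamma\sqrt\alpha=\tau$. By \eqref{eq:grad}, it follows that $\bH\bz^t+\br(\bz^t)=\nabla f(\bx_*+\bz^t)$ for every $t$. Thus $\bx_*+\bh^t$ satisfies the same recursion as $\bx^t$, from the same start, and the two sequences coincide. Now \eqref{eq:conv} and \eqref{eq:inc} give \eqref{eq:main}.
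\end{proof}

It remains to prove the four lemmas. The first locates the spectrum of the Hessian at the signal.

\begin{lem}[Spectrum]\label{lem:spec}
Let $m\ge Cn$. With probability at least $1-Cn^{-10}$, we have $(2-\theta/2)\bI\preceq\bH^{(\ell)}\preceq\bH$ for all $\ell$, and
\begin{equation}\label{eq:conc}
 \|\bH-2\bI-4\bx_*\bx_*^T\|\le C_0\Big(\frac1{\sqrt\alpha}+\frac{\log n}\alpha\Big).
\end{equation}
With probability at least $1-Cn^{-c}$, we also have
\begin{equation}\label{eq:top}
 \|\bH\|\le(1+\theta/2)L_* .
\end{equation}
\end{lem}

\begin{proof}
For a fixed $R>0$, put $w_i=s_i^2\mathbf 1\{s_i^2\le R\}$ and $\bH_R=\frac2m\sum_iw_i\ba_i\ba_i^T$. Then
\[
 \bH_R=\frac2m\sum_iw_i\big(s_i^2\bx_*\bx_*^T+\bPi\big)
 +\frac2m\sum_iw_is_i\big(\bx_*\bb_i^T+\bb_i\bx_*^T\big)
 +\frac2m\sum_iw_i\big(\bb_i\bb_i^T-\bPi\big).
\]
The first term is within $C_0\alpha^{-1/2}$ of $\E\bH_R$, by the bound on averages that precedes \eqref{eq:basic}. Given $\bs$, the vector $\frac1m\sum_iw_is_i\bb_i$ is Gaussian with covariance at most $(C_0/m)\bPi$, so the second term has norm at most $C_0\alpha^{-1/2}$. For the third term, apply (G2) with $u=4n$ on a $1/4$-net of the unit sphere of $\bx_*^\perp$ with at most $9^n$ points. This bounds its norm by $C_0(\sqrt{mn}+Rn)/m$. Altogether, with probability $1-O(n^{-10})$,
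\begin{equation}\label{eq:HR}
 \|\bH_R-\E\bH_R\|\le C_0(\alpha^{-1/2}+R/\alpha).
\end{equation}
The matrix $\E\bH_R=2\E[w_1s_1^2]\bx_*\bx_*^T+2\E[w_1]\bPi$ increases to $\E\bH=6\bx_*\bx_*^T+2\bPi$ as $R\to\infty$.

Take $R$ to be a large constant depending on $\theta$. Since $\bH^{(\ell)}\succeq\bH_R-(4R/\alpha)\bI$, the lower bound on $\bH^{(\ell)}$ follows once $\alpha\ge C$. Next take $R=50\log n$. Then $\bH_R=\bH$ and $\|\E\bH-\E\bH_R\|\le C_0n^{-10}$, which gives \eqref{eq:conc}.

If $m\ge n\log^2n$, then \eqref{eq:conc} implies \eqref{eq:top}. Otherwise fix a small $\xi>0$, take $R=\xi\log n$, and let $J=\{i:s_i^2>R\}$. The Gaussian tail bound and Markov's inequality show that
\[
 \max_is_i^2\le(2+\xi)\log n,\qquad |J|\le n^{1-\xi/4},
\]
except with probability $O(n^{-\xi/4}\log^2n)$. Given $\bs$, (G1) with $u=n^{1/4}$ gives $\|\bB_J\|^2\le(1+o(1))n$. We have $\ba_i\ba_i^T\preceq(1+\xi)\bb_i\bb_i^T+(1+1/\xi)s_i^2\bx_*\bx_*^T$ and $\frac1m\sum_{i\in J}s_i^4=o(1)$. Therefore
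\[
 \bH-\bH_R\preceq(4+C_0\xi)\frac{\log n}\alpha\,\bPi+o(1)\,\bx_*\bx_*^T .
\]
Combining this with \eqref{eq:HR}, we obtain
\[
 \|\bH\|\le\max\Big\{6,\,2+\frac{4\log n}\alpha\Big\}+C_0\xi\frac{\log n}\alpha+C_0\alpha^{-1/2}+o(1).
\]
This proves \eqref{eq:top} when $\xi$ is a small multiple of $\theta$ and $\alpha\ge\xi^{-2}$.
\end{proof}

The next lemma is the Lipschitz property announced in Section \ref{sec:region}. Its proof uses the standard splitting of a vector of Gaussian measurements into its largest entries and a well-spread remainder.

\begin{lem}[Nonlinear term]\label{lem:lip}
Let $m\ge Cn$ and $0<\gamma\le1$. With probability at least $1-Cn^{-10}$, for all $\ell$ and all $\bh,\bh'$ of norm at most $\gamma$,
\[
 \|\br(\bh)-\br(\bh')\|\le C_0\gamma\|\bh-\bh'\|_{\bH},\qquad
 \|\br^{(\ell)}(\bh)-\br^{(\ell)}(\bh')\|\le C_0\gamma\|\bh-\bh'\|_{\bH^{(\ell)}} .
\]
\end{lem}

\begin{proof}
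There are at most $(em/k)^k$ index sets of size $k$, and $k\log(em/k)$ increases on $[1,m]$. Apply (G1) with $u^2=24k\log(em/k)$ to each set. Except with probability $m^{-10}$,
\[
 \|\bA_J\|^2\le C_0\big(n+|J|\log(em/|J|)\big)\qquad\text{for all nonempty }J .
\]
Let $k_0$ be the largest $k\le m$ with $k\log(em/k)\le n$. For any $\bv$, write $\bA\bv=\bp+\bq$, where $\bp$ retains the $k_0$ entries of largest modulus and $\bq$ retains the others. For $k>k_0$, the $k$th largest squared entry is at most $C_0\|\bv\|^2\log(em/k)$. Since $\sum_{k\le m}\log^2(em/k)\le5m$, we get
\begin{equation}\label{eq:split}
 \|\bp\|^2\le C_0n\|\bv\|^2,\qquad \|\bq\|_4^4\le C_0m\|\bv\|^4 .
\end{equation}

Let $\|\bh\|\le\gamma$. Using $|\chi(u)|\le\min\{\tau,|u|\}$ and \eqref{eq:split} for $\bv=\bh$, we have
\[
 \sum_i\chi(\ba_i^T\bh)^4\le C_0\tau^2n\gamma^2+C_0m\gamma^4\le C_0m\gamma^4 .
\]
Now apply \eqref{eq:split} to an arbitrary unit vector $\bv$. The supports of $\bp$ and $\bq$ are disjoint, so
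\[
 \sum_i\chi(\ba_i^T\bh)^2(\ba_i^T\bv)^2
 \le\tau^2\|\bp\|^2+\Big(\sum_i\chi(\ba_i^T\bh)^4\Big)^{1/2}\|\bq\|_4^2\le C_0m\gamma^2 .
\]
Consequently the numbers $\zeta_i=|\chi(\ba_i^T\bh)|+|\chi(\ba_i^T\bh')|$ satisfy $\frac1m\sum_i\zeta_i^2\ba_i\ba_i^T\preceq C_0\gamma^2\bI$.

Put $\bd=\bh-\bh'$. As $\chi$ is $1$-Lipschitz, $|\psi_i(\ba_i^T\bh)-\psi_i(\ba_i^T\bh')|\le(3|s_i|\zeta_i+\zeta_i^2)|\ba_i^T\bd|$. For a unit vector $\bv$, Cauchy--Schwarz gives
\begin{align*}
 |\bv^T(\br(\bh)-\br(\bh'))|
 &\le\Big(\frac1m\sum_i\zeta_i^2(\ba_i^T\bv)^2\Big)^{1/2}
 \Big(\frac1m\sum_i(3|s_i|+\zeta_i)^2(\ba_i^T\bd)^2\Big)^{1/2}\\
 &\le C_0\gamma\big(\|\bd\|_{\bH}+\gamma\|\bd\|\big).
\end{align*}
The first claim follows because $\bH\succeq\bI$ by Lemma \ref{lem:spec}. For the second, restrict the sums to $i\ne\ell$ and use $\bH^{(\ell)}\succeq\bI$.
\end{proof}

The third lemma is deterministic. It shows that a momentum method follows a moving equilibrium $-\bp^t$, with an error governed by the total variation of the motion. Its constant does not depend on $L$.

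\begin{lem}[Contraction with a moving equilibrium]\label{lem:track}
There is $\gamma_0=\gamma_0(\theta)\in(0,1]$ with the following property. Let $\eta,\beta$ be as in Theorem \ref{thm:main}, let $\bar\rho\in\{\rho_1,\rho\}$, and let $\bK$ be a symmetric matrix whose eigenvalues satisfy \eqref{eq:spec}. Let $\bp^t\to\bzero$, and put $V=\sum_{t\ge0}\bar\rho^{\,-t}\|\bp^{t+1}-\bp^t\|_{\bK}$. Suppose that $\bd^{-1}=\bd^0$, that $\be^t=\bd^t+\nu\beta(\bd^t-\bd^{t-1})$, and that for $0\le t<T$,
\begin{equation}\label{eq:forced}
 \bd^{t+1}=\bd^t+\beta(\bd^t-\bd^{t-1})-\eta\big(\bK(\be^t+\bp^t)+\bg^t\big),
 \qquad \|\bg^t\|\le\gamma_0\|\be^t\|_{\bK}.
\end{equation}
Then for $0\le t\le T$,
\[
 \|\bd^t\|_{\bK}+\|\be^t\|_{\bK}+\eta^{-1/2}\|\bd^t-\bd^{t-1}\|\le C\bar\rho^{\,t}\big(\|\bd^0\|_{\bK}+V\big).
\]
\end{lem}

\begin{proof}
For an eigenvalue $\lambda$ of $\bK$, put $q=\eta\lambda$ and $b=\beta(1-\nu q)$. By \eqref{eq:gaps} and \eqref{eq:spec}, $c\le b\le\beta$. When $\bp^t=\bg^t=\bzero$, the recursion acts on the corresponding coordinate by
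$(d,d')\mapsto((1+b-q)d-bd',\,d)$. Direct substitution shows that this map multiplies the form
\[
 Q_\lambda(d,d')=d^2-(1+b-q)dd'+bd'^2=qd^2+(1-b-q)\,d(d-d')+b(d-d')^2
\]
by exactly $b$. To see that $Q_\lambda$ is uniformly positive definite, use \eqref{eq:tune} to compute
\[
 1-\frac{(1-b-q)^2}{4bq}=\frac{4b-(1+b-q)^2}{4bq}=
 \begin{cases}
 \dfrac{(1+\sqrt\beta)^2}{4\beta}\Big(1-\dfrac\mu\lambda\Big)\Big(1-\dfrac\lambda L\Big)&\text{for \eqref{eq:P}},\\[3mm]
 \dfrac{(1+\beta)^2}{4\beta}\Big(1-\dfrac\mu\lambda\Big)&\text{for \eqref{eq:N}}.
 \end{cases}
\]
Here we used $\eta L=(1+\sqrt\beta)^2$ and $\eta\mu=(1-\sqrt\beta)^2$ for \eqref{eq:P}, and $\eta\mu=(1-\beta)^2/(1+\beta)^2$ for \eqref{eq:N}. Both expressions are at least $\theta^2/16$. Hence $Q_\lambda(d,d')$ lies between $c$ and $C$ times $qd^2+(d-d')^2$.

In an orthonormal eigenbasis of $\bK$, define $N(\bd,\bd')^2=\eta^{-1}\sum_jQ_{\lambda_j}(d_j,d'_j)$. Then $N$ is a norm, the unforced step multiplies it by at most $\sqrt\beta$, and
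\begin{equation}\label{eq:N-equiv}
 cN(\bd,\bd')\le\|\bd\|_{\bK}+\eta^{-1/2}\|\bd-\bd'\|\le CN(\bd,\bd').
\end{equation}
Moreover, $N(\bd,\bzero)=\eta^{-1/2}\|\bd\|$ and $N(\bd,\bd)=\|\bd\|_{\bK}$.

Let $N_t=N(\bd^t+\bp^t,\bd^{t-1}+\bp^t)$. By \eqref{eq:forced}, the pair $(\bd^{t+1}+\bp^t,\bd^t+\bp^t)$ is the image of $(\bd^t+\bp^t,\bd^{t-1}+\bp^t)$ under the unforced step, minus $(\eta\bg^t,\bzero)$. Replacing $\bp^t$ by $\bp^{t+1}$ adds the same vector to both components. Thus
\[
 N_{t+1}\le\sqrt\beta\,N_t+\sqrt\eta\,\|\bg^t\|+\|\bp^{t+1}-\bp^t\|_{\bK}.
\]
Since $\|\bK\|\le L\le4/\eta$, \eqref{eq:N-equiv} gives
\begin{equation}\label{eq:back}
 \|\be^t\|_{\bK}\le CN_t+\|\bp^t\|_{\bK},\qquad
 \|\bd^t\|_{\bK}+\eta^{-1/2}\|\bd^t-\bd^{t-1}\|\le CN_t+\|\bp^t\|_{\bK}.
\end{equation}
By \eqref{eq:gaps}, we can choose $\gamma_0$ so that $\sqrt\beta+C\gamma_0\sqrt\eta\le\rho_1$. Then, for $t<T$,
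\[
 N_{t+1}\le\bar\rho N_t+\sqrt\eta\,\|\bp^t\|_{\bK}+\|\bp^{t+1}-\bp^t\|_{\bK}.
\]
Because $\bp^t\to\bzero$, we have $\|\bp^t\|_{\bK}\le\sum_{k\ge t}\|\bp^{k+1}-\bp^k\|_{\bK}$. This implies
\[
 \|\bp^t\|_{\bK}\le\bar\rho^{\,t}V,\qquad
 \sum_{t\ge0}\bar\rho^{\,-t}\|\bp^t\|_{\bK}\le\frac V{1-\bar\rho}\le\frac{CV}{\sqrt\eta}.
\]
Summing the recursion gives $\bar\rho^{\,-t}N_t\le N_0+CV$, and $N_0=\|\bd^0+\bp^0\|_{\bK}\le\|\bd^0\|_{\bK}+V$. The claim follows from \eqref{eq:back}.
\end{proof}

Finally, we check that the three starting points are accurate and stable in the Hessian norm.

\begin{lem}[Initialization]\label{lem:init}
In each case of Theorem \ref{thm:main}, choose the sign of $\bx^0$ so that $\bx_*^T\bx^0\ge0$. There are $\cF_\ell$-measurable vectors $\bx^{0,(\ell)}$ such that, with probability at least $1-Cn^{-10}$,
\[
 \|\bx^0-\bx_*\|_{\bH}\le C_0\delta,\qquad
 \max_\ell\|\bx^0-\bx^{0,(\ell)}\|_{\bH}\le C_0\delta\sqrt{\frac{\log n}n}.
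\]
\end{lem}

\begin{proof}
All eigenvectors below have unit length and nonnegative inner product with $\bx_*$.

\emph{Case (a).} The set $S$ and the scalar $\hat\lambda=(\frac1m\sum_iy_i)^{1/2}$ are functions of $\bs$. By (G2), $|\hat\lambda-1|\le C_0\sqrt{\log n/m}$. For $\alpha\ge20$, the expected number of indices with $|s_i|\le20/\alpha$ is at least $9n$. Chernoff's bound therefore gives, except with probability $e^{-cn}$,
\[
 \max_{i\in S}|s_i|\le20/\alpha,\qquad \|\bs_S\|\le40\sqrt n/\alpha .
\]
Given $\bs$, (G1) shows that the singular values of $\bB_S$ and of every $\bB_{S\setminus\{\ell\}}$, as maps on $\bx_*^\perp$, lie in $[\sqrt n/2,4\sqrt n]$, except with probability $Ce^{-cn}$.

Let $\bM=\bA_S^T\bA_S$, whose bottom eigenvector is $\bv$. Let $(\lambda_\ell,\bv^{(\ell)})$ be the bottom eigenpair of $\sum_{i\in S\setminus\{\ell\}}\ba_i\ba_i^T$, and put $\bx^{0,(\ell)}=\hat\lambda\bv^{(\ell)}$. This vector is $\cF_\ell$-measurable, and it equals $\bx^0$ when $\ell\notin S$. By minimality, $\|\bA_S\bv\|\le\|\bA_S\bx_*\|=\|\bs_S\|$. So
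\[
 \tfrac12\sqrt n\,\|\bPi\bv\|\le\|\bB_S\bv\|\le\|\bA_S\bv\|+\|\bs_S\|\le2\|\bs_S\| .
\]
Thus $\|\bv-\bx_*\|\le\sqrt2\|\bPi\bv\|\le C_0/\alpha$. The same bounds hold for each $\bv^{(\ell)}$.

Let $\ell\in S$. Then $(\bM-\lambda_\ell\bI)\bv^{(\ell)}=(\ba_\ell^T\bv^{(\ell)})\ba_\ell$. The second smallest eigenvalue of $\bM$ is at least $n/4$ by the Courant--Fischer theorem, while $\lambda_\ell\le\|\bs_S\|^2\le n/8$. Projecting onto $\bv^\perp$ gives
\[
 \tfrac n8\|(\bI-\bv\bv^T)\bv^{(\ell)}\|\le\sqrt{2n}\,|\ba_\ell^T\bv^{(\ell)}| .
\]
Since $\bb_\ell$ is independent of $\cF_\ell$, with probability $1-O(n^{-10})$ we have, for all $\ell\in S$,
\[
 |\ba_\ell^T\bv^{(\ell)}|\le|s_\ell|+C_0\sqrt{\log n}\,\|\bPi\bv^{(\ell)}\|\le C_0\sqrt{\log n}/\alpha .
\]
As $\bv^T\bv^{(\ell)}>0$, it follows that $\|\bv-\bv^{(\ell)}\|\le C_0\alpha^{-1}\sqrt{\log n/n}$. This proves both claims in the Euclidean norm.

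To pass to $\|\cdot\|_{\bH}$, let $\bd$ be any function of $\bs$ and $(\bb_i)_{i\in S}$. Then
\[
 \|\bd\|_{\bH}^2\le\frac4m\sum_is_i^4\,\|\bd\|^2+\frac4m\sum_{i\in S}s_i^2(\bb_i^T\bd)^2+\frac4m\sum_{i\notin S}s_i^2(\bb_i^T\bd)^2 .
\]
The first term is at most $C_0\|\bd\|^2$ by \eqref{eq:basic}. So is the second, because $|s_i|\le1$ on $S$ and $\|\bB_S\|^2\le16n$. For the third, condition on $\bs$ and $(\bb_i)_{i\in S}$, and apply (G2) with $u=20\log n$. It is at most $C_0\|\bd\|^2$, except with probability $2n^{-20}$. A union bound over the vectors $\bx^0-\bx_*$ and $\bx^0-\bx^{0,(\ell)}$ finishes this case.

\emph{Case (b).} This is the argument of \cite{MWCC}, with the dependence on $m$ retained. By \eqref{eq:conc} and \eqref{eq:basic}, the matrices $\bY=\bH/2$ and $\bH^{(\ell)}/2$ are within $C_0\delta$ of $\bI+2\bx_*\bx_*^T$. Since $\delta$ is small, their top eigenpairs $(\lambda,\bv)$ and $(\lambda_\ell,\bv^{(\ell)})$ are within $C_0\delta$ of $(3,\bx_*)$, and their other eigenvalues are at most $3/2$. Put $\bx^{0,(\ell)}=\sqrt{\lambda_\ell/3}\,\bv^{(\ell)}$.

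By independence, $|\ba_\ell^T\bv^{(\ell)}|\le C_0\sqrt{\log n}$ for all $\ell$, with probability $1-O(n^{-10})$. Hence
\[
 \|(\bY-\lambda_\ell\bI)\bv^{(\ell)}\|=\tfrac1ms_\ell^2\,|\ba_\ell^T\bv^{(\ell)}|\,\|\ba_\ell\|\le C_0\delta^2\sqrt{\log n/n}.
\]
Projecting onto $\bv^\perp$ and onto $\bv$ bounds $\|\bv-\bv^{(\ell)}\|$ and $|\lambda-\lambda_\ell|$, respectively, by $C_0\delta^2\sqrt{\log n/n}$. Both claims follow, because $\|\bH\|\le7$.

\emph{Case (c).} Take $\bx^{0,(\ell)}=\bx^0$, and use the last paragraph of case (a) with $S=\emptyset$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Write $|U|$ for the Lebesgue measure of $U\subset\R$. We need two classical results.
\begin{enumerate}
\item \emph{Remez inequality} \cite[Section 5.1]{BE}. Let $0<a<b$, and let $U\subset[0,b]$ have measure at least $b-a$. If $p$ is a real polynomial of degree at most $t$, and $T_t$ is the Chebyshev polynomial, then
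\[
 \max_{[0,b]}|p|\le T_t\Big(\frac{b+a}{b-a}\Big)\sup_U|p|\le\Big(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Big)^t\sup_U|p| .
\]
\item \emph{Boole's identity} \cite{Boole}. For finitely many $\sigma_k>0$ and $x_k\in\R$, and for $u>0$, the set of real $\lambda$ with $|\sum_k\sigma_k/(x_k-\lambda)|>u$ has measure $2\sum_k\sigma_k/u$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
A $t$-step scheme is a smooth map that fixes $\bx_*$. By induction on $t$, its derivative there is $p(\bH)$, where $p$ is a real polynomial of degree at most $t$ with $p(0)=1$. The upper limit in the theorem equals $\|p(\bH)\|$. We may assume that $p$ is not constant.

Let $\xi$ be a small multiple of $\theta$, and work on the event of Lemma \ref{lem:dense} below, with $b$, $\Delta$ and $E$ as defined there. The set
\[
 U=\{\lambda\in\R:|p(\lambda)|\le\|p(\bH)\|\}
\]
is a union of at most $t$ closed intervals, and it contains every eigenvalue of $\bH$. Every point of $E$ is within $\Delta$ of $U$, so $|E\setminus U|\le2t\Delta$. If $t\le\xi/\Delta=\xi n^{\xi/8}$, then $|U\cap[0,b]|\ge b-a$ with $a=2+6\xi$. Since $p(0)=1$, the Remez inequality gives
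\[
 \|p(\bH)\|\ge\exp\big(-2t\artanh\sqrt{a/b}\,\big).
\]
We have $\sqrt{a/b}\le(1+C_0\xi)\sqrt{2/L_*}$ and $\sqrt{2/L_*}\le1/\sqrt3$. Therefore
\[
 2\artanh\sqrt{a/b}\le(1+C_0\xi)\,2\artanh\sqrt{2/L_*}=(1+C_0\xi)\log(1/\rho_*),
\]
which proves the first claim.

Lemma \ref{lem:dense} also shows that $\lambda_{\min}(\bH)\le2+5\xi$ and $\lambda_{\max}(\bH)\ge b-3\xi$. For every step size $\eta$,
\[
 \|(\bI-\eta\bH)^t\|\ge\Big(\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}\Big)^t
 =\exp\big(-2t\artanh(\lambda_{\min}/\lambda_{\max})\big).
\]
The second claim follows in the same way from $\lambda_{\min}/\lambda_{\max}\le(1+C_0\xi)\,2/L_*$.
\end{proof}

The last lemma says that the large measurements fill almost all of $[2,L_*]$ with eigenvalues.

\begin{lem}[The spectrum fills the interval]\label{lem:dense}
Fix $\xi\in(0,1/10]$, and allow $C$ and $c$ to depend on $\xi$. Let $Cn\le m\le n\log n$, and put $b=(1-\xi)L_*$ and $\Delta=n^{-\xi/8}$. With probability at least $1-C/n$, there is a set $E\subset[2+2\xi,b]$ with $|E|\ge b-2-4\xi$, every point of which is within $\Delta$ of an eigenvalue of $\bH$.
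\end{lem}

\begin{proof}
Put $w_i=2s_i^2/\alpha$, so that $\bH=\frac1n\sum_iw_i\ba_i\ba_i^T$. Let $W=4(1-\xi)(\log n)/\alpha$, so that $b=W+2-2\xi$, and let $\zeta=n^{-\xi/2}$. Define
\[
 g(z)=\tfrac1n\tr(\bH-z\bI)^{-1},\qquad
 g_\ell(z)=\tfrac1n\ba_\ell^T(\bH^{(\ell)}-z\bI)^{-1}\ba_\ell .
\]
We first show that three events hold with the required probability.

\emph{(i) Every point of $[0,W]$ is within $\zeta$ of some $w_\ell$.}
On $(0,2(1-\xi)\log n+1]$, the density of $s_i^2$ is at least $cn^{\xi-1}/\sqrt{\log n}$. So an interval $[k\zeta,(k+1)\zeta]$ with $0\le k\le W/\zeta$ misses all the $w_i$ with probability at most $\exp(-cn^{\xi/2}/\sqrt{\log n})$. Take a union bound over $k$.

\emph{(ii) $|g_\ell(z)-g(z)|\le\zeta$ for all $\ell$ and all $z=\lambda+\mathrm i\zeta$ with $\lambda\in[0,b]$.}
Condition on $\bH^{(\ell)}$, diagonalize it, and apply (G2) to the real and imaginary parts. Except with probability $O(n^{-20})$, the number $g_\ell(z)$ is within $C_0\sqrt{\log n}/(\zeta\sqrt n)$ of $\frac1n\tr(\bH^{(\ell)}-z\bI)^{-1}$. By eigenvalue interlacing, the latter is within $\pi/(n\zeta)$ of $g(z)$. Both $g$ and $g_\ell$ are $2\zeta^{-2}$-Lipschitz in $\lambda$, so a union bound over $\ell$ and a grid of spacing $1/n$ proves (ii).

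\emph{(iii) $\frac1n\|\bH-2\bI\|_F^2\le\xi^2$.}
Let $\bX_i=\frac2ms_i^2\ba_i\ba_i^T$ and $\bar{\bX}_i=\bX_i-\E\bX_i$. Gaussian moment bounds give
\[
 \E\|\bar{\bX}_i\|_F^4\le C_0n^4/m^4,\qquad
 \E\langle\bar{\bX}_1,\bar{\bX}_2\rangle^2\le\E\langle\bX_1,\bX_2\rangle^2\le C_0n^2/m^4 .
\]
The summands in $\|\bH-\E\bH\|_F^2=\sum_i\|\bar{\bX}_i\|_F^2+2\sum_{i<j}\langle\bar{\bX}_i,\bar{\bX}_j\rangle$ are uncorrelated. This quantity therefore has mean at most $C_0n/\alpha$ and variance at most $C_0n$. Since $\|\E\bH-2\bI\|_F=4$, Chebyshev's inequality gives (iii), except with probability $C/n$.

Assume now that (i)--(iii) hold. By (iii), the eigenvalues of $\bH$ have mean $\bar\lambda\in[2-\xi,2+\xi]$ and variance at most $\xi^2$. The zeros $x_k$ of the rational function $g$ are real and simple, with one between each two consecutive distinct eigenvalues. Expanding in partial fractions,
\[
 -\frac1{g(\lambda)}=\lambda-\bar\lambda+\sum_k\frac{\sigma_k}{x_k-\lambda},\qquad \sigma_k=\frac1{g'(x_k)}>0 .
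\]
Comparing the coefficients of $1/\lambda$ at infinity shows that $\sum_k\sigma_k$ is the variance of the eigenvalues. Let $E$ be the set of $\lambda\in[2+2\xi,b]$, other than the $x_k$, at which the last sum has modulus at most $\xi$. Boole's identity gives $|E|\ge b-2-4\xi$.

Suppose that some $\lambda\in E$ is farther than $\Delta$ from every eigenvalue. By the definition of $E$, the number $w=-1/g(\lambda)$ lies in $[0,W]$. Thus
\[
 \frac1{4\log n}\le|g(\lambda)|\le\frac1\Delta .
\]
By (i), choose $\ell$ with $|w_\ell-w|\le\zeta$, and let $z=\lambda+\mathrm i\zeta$. Then $|g(z)-g(\lambda)|\le\zeta/\Delta^2$, so (ii) gives $|g_\ell(z)-g(\lambda)|\le2\zeta/\Delta^2=2n^{-\xi/4}$. Since $1+wg(\lambda)=0$, we conclude that
\[
 |g_\ell(z)|\ge\frac1{8\log n},\qquad |1+w_\ell g_\ell(z)|\le\frac{C_0\zeta\log n}{\Delta^2}.
\]
On the other hand, the Sherman--Morrison formula gives
\[
 g_\ell(z)=\big(1+w_\ell g_\ell(z)\big)\cdot\tfrac1n\ba_\ell^T(\bH-z\bI)^{-1}\ba_\ell ,
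\]
and the last factor has modulus at most $2/\Delta$. Hence $|g_\ell(z)|\le C_0\zeta\Delta^{-3}\log n=C_0n^{-\xi/8}\log n$. For large $n$ this contradicts the lower bound on $|g_\ell(z)|$.
\end{proof}

\end{document}
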